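\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,bm,hyperref}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}

\def\bx{\bm{x}}
\def\by{\bm{y}}
\def\bz{\bm{z}}
\def\bv{\bm{v}}
\def\be{\bm{e}}
\def\bth{\bm{\theta}}
\def\bph{\bm{\varphi}}
\def\X{\mathcal{X}}
\def\E{\mathbb{E}}
\def\Pp{\mathbb{P}}
\def\Solve{\mathsf{Solve}}
\def\Refine{\mathsf{Refine}}
\def\Track{\mathsf{Track}}

\title{Optimal Sample Sizes for Adaptive Sequential Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sequence of strongly convex stochastic optimization problems is studied in which the minimizers move at an unknown rate $\rho$. Wilson and Veeravalli showed how to pick sample sizes so that the excess risk meets a target in the limit. A rule is given here that meets the target at every time. When the minimizers move at a constant rate, the expected number of samples it uses is minimax optimal up to a universal constant, jointly in the horizon, the rate, the target, the noise level and the condition number. The optimal cost per step is linear in $\rho$ for very slow change and then grows as $\rho^{2/5}$. Over $N$ steps, not knowing $\rho$ adds a cost of order $N^{2/3}$ for well conditioned problems and at most $N^{5/6}$ in general. If the change is only assumed to have some unknown bound, then no rule improves on solving each problem from scratch by more than a constant factor.
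\end{abstract}

\section{Introduction}

Suppose that at each time $n\ge1$ a learner faces the problem
\begin{equation}
\min_{\bx\in\X}\left\{f_n(\bx)\triangleq\E_{\bz_n\sim p_n}[\ell(\bx,\bz_n)]\right\}
\end{equation}
with a fixed loss $\ell$ and an unknown distribution $p_n$. The only link between the problems is that their minimizers $\bx_n^*$ have either \emph{constant change}
\begin{equation}\label{const}
\|\bx_n^*-\bx_{n-1}^*\|=\rho\qquad\forall n\ge2
\end{equation}
or \emph{bounded change}
\begin{equation}\label{bdd}
\|\bx_n^*-\bx_{n-1}^*\|\le\rho\qquad\forall n\ge2.
\end{equation}
The learner draws $K_n\ge0$ independent samples from $p_n$ and reports a point $\bx_n\in\X$. We ask for the excess risk criterion
\begin{equation}\label{crit}
\E[f_n(\bx_n)-f_n(\bx_n^*)]\le\epsilon\qquad\forall n\ge1
\end{equation}
at the smallest possible cost $S_N\triangleq\E[K_1+\dots+K_N]$.

This model is due to Wilson and Veeravalli \cite{WV}. Their main result, Theorem~2 of \cite{WV}, gives
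\begin{equation}\label{limsup}
\limsup_{n\to\infty}\E[f_n(\bx_n)-f_n(\bx_n^*)]\le\epsilon
\end{equation}
with $\rho$ unknown, for rules that eventually take at least a certain number $K^*$ of samples per step. It makes no claim about any particular time, or about how many samples are necessary.

We achieve \eqref{crit} and determine its cost. Let $m$ be the strong convexity parameter, $M\le\infty$ an upper bound on the curvature, and $A$ the gradient noise level, all defined in Section~\ref{known}. Set
\[
Q\triangleq\frac{A}{m\epsilon},\qquad \delta\triangleq\rho\sqrt{\frac m\epsilon},\qquad \kappa\triangleq\min\left\{\frac Mm,Q\right\}.
\]
Solving one problem from scratch takes order $Q$ samples. Define
\[
g(\delta)\triangleq\min\{1,\ \delta^{2/5},\ \kappa^{3/2}\delta\},\qquad
h_1(N)\triangleq\min\{N^{1/2},\kappa\},\qquad
h_2(N)\triangleq\min\{N^{5/6},\kappa N^{2/3}\}.
\]
Up to universal constants, the minimax value of $S_N$ subject to \eqref{crit} is as follows.
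\begin{center}
\begin{tabular}{lll}
\hline
Change in minimizers & Cost & Proved in\\
\hline
constant or bounded, $\rho$ known & $Q\,(Ng(\delta)+h_1(N))$ & Theorems \ref{thm:known} and \ref{thm:lower}\\
constant, $\rho$ unknown & $Q\,(Ng(\delta)+h_2(N))$ & Theorems \ref{thm:main} and \ref{thm:lower}\\
bounded, $\rho$ unknown & $QN$ & Lemma \ref{lem:sub} and Theorem \ref{thm:lower}\\
\hline
\end{tabular}
\end{center}
The second row is our main result. Its upper bound extends to bounded change under a regularity condition on the steps. The upper bounds hold in every dimension. The lower bounds hold already in the plane, for all $N$ and $M$, when $Q\ge120^2$ and $\delta\le\sqrt Q/5$. For comparison, we show that $K^*$ is at least of order $Q$ once $M\ge16m$, however small $\rho$ is. The long run cost therefore drops by a factor of order $g(\delta)$, which tends to zero with $\rho$.

\subsection{Related Work}

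The closest work is on \textit{adaptive sequential optimization}. The framework of \cite{WV} was developed further in \cite{WVN} and \cite{WBV}. With $\rho$ unknown, the guarantees in these papers are asymptotic and rest on the same $K^*$. It is observed in \cite{WBV} that $K^*$ is wasteful when the problems do not change. We take from \cite{WV} the idea of estimating $\rho$ through the distance between consecutive approximate minimizers.

In \textit{stochastic tracking}, the sampling rate is fixed and the error is studied. For stochastic gradient descent (SGD) tuned to a known, small $\rho$, Cutler, Drusvyatskiy and Harchaoui \cite{CDH} obtain squared distance of order $(\rho\sigma^2/m^2)^{2/3}$, where $\sigma^2$ is the gradient variance. With minibatches and smoothness, this corresponds to the branch $\kappa^{3/2}\delta$ of $g$, so we do not claim that upper bound as new for known $\rho$. Their sharper bound on function values assumes that the whole gradient field drifts slowly. Our lower bound shows what is lost when only the minimizers do. Recent lower bounds for tracking \cite{SHW,Kho} concern error summed over time.

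Under \textit{concept drift}, minimax regret rates are known \cite{BGZ}, and there are methods that adapt to unknown drift by choosing how much past data to use \cite{MU,HW}. These methods make good use of a given stream of data, but they do not decide how much data to collect to reach a prescribed risk. Sample sizes are chosen in \cite{IKL}, where sampling in bursts is found useful under a Bayesian model of change, and in \cite{GKS}, where the error of the underlying estimator scales with the size of the change. Gradient noise has no such scaling.

Our tools are classical. We use averaged SGD \cite{NJLS}, its restarted form \cite{HK}, a pilot sample in the spirit of \cite{Stein}, and Le Cam's two point method \cite{Tsy}. Hiding information in a rare, large gradient is a familiar device in lower bounds. See \cite{CH}, which studies the price of unknown parameters for a single problem. To our knowledge, the rate $\delta^{2/5}$, the adaptation cost $h_2$, and the matching lower bounds are new.

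\section{Sample Selection With $\rho$ Known}
\label{known}

We work under the following assumptions, with $D,m,M,A,B$ known.
\begin{description}
\item[A.1] The set $\X\subset\mathbb{R}^d$ is closed and convex, with diameter $D<\infty$.
\item[A.2] Each $f_n$ is differentiable and $m$-strongly convex, and $\E[\nabla_{\bx}\ell(\bx,\bz_n)]=\nabla f_n(\bx)$ on $\X$.
\item[A.3] $\E\|\nabla_{\bx}\ell(\bx,\bz_n)\|^2\le A+B\|\bx-\bx_n^*\|^2$ on $\X$.
\item[A.4] $f_n(\bx)-f_n(\bx_n^*)\le\frac M2\|\bx-\bx_n^*\|^2$ on $\X$, where $m\le M\le\infty$.
\item[A.5] $Q\ge\max\{1,\ (B/m^2)\log_2(2+BD^2/A)\}$.
\end{description}

\emph{Remarks:} Assumption A.3 is the growth condition used for SGD in \cite{WV}. No tail condition is needed. Assumption A.4 is empty for $M=\infty$, and it holds if $\nabla f_n$ is $M$-Lipschitz and vanishes at $\bx_n^*$. Assumption A.5 says that $\epsilon$ is small. It can always be arranged by replacing $(A,B)$ with $(\max\{A+BD^2,m\epsilon\},0)$. Requiring $K_n\ge1$, as in \cite{WV}, would add at most $N$ to the cost.

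Dividing $\bx$ by $\sqrt{\epsilon/m}$ and $\ell$ by $\epsilon$ preserves the assumptions and the values of $Q,\delta,\kappa$. From now on we use these units, in which
\[
m=\epsilon=1,\qquad A=Q,\qquad\rho=\delta.
\]
Write $\Delta_n(\bx)\triangleq f_n(\bx)-f_n(\bx_n^*)$. Strong convexity gives $\|\bx-\bx_n^*\|^2\le2\Delta_n(\bx)$.

Two versions of SGD serve as subroutines. Each works at a single time $n$ with fresh samples, whose number is fixed in advance. The following lemma is proved in Appendix~\ref{app:sgd}.

\begin{lem}\label{lem:sub}
Under A.1--A.5, there are procedures with the following properties:
\begin{enumerate}
\item For $0<a\le1$, $\Solve(a)$ uses at most $20Q/a^2$ samples. Its output $\by$ satisfies $\E\Delta_n(\by)\le a^2/2$, and so $\E\|\by-\bx_n^*\|^2\le a^2$.
\item For $\bx\in\X$ and $u>0$, $\Refine(\bx,u)$ uses no samples if $u^2\le1/\kappa$ and at most $Qu^2$ samples otherwise. Its output $\by$ satisfies
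\[
\E\Delta_n(\by)\le\frac12+\frac{\|\bx-\bx_n^*\|^2}{2u^2}.
\]
\end{enumerate}
\end{lem}

The plan is to solve an occasional problem more accurately than \eqref{crit} demands. A point within distance $u$ of the minimizer costs about $Q/u^2$ samples and stays useful for about $u/\delta$ steps, each of which then costs at most $Qu^2$. To balance these costs, define
\[
u(\delta)\triangleq\min\left\{1,\max\{\delta^{1/5},\kappa^{-1/2}\}\right\}.
\]
On the ranges $\delta\le\kappa^{-5/2}$, $\kappa^{-5/2}\le\delta\le1$ and $\delta\ge1$, this equals $\kappa^{-1/2}$, $\delta^{1/5}$ and $1$ respectively. Checking each range shows that for $u=u(\delta)$,
\begin{equation}\label{gid}
g(\delta)=\frac{\min\{1,\delta/u\}}{u^2}\le u^2,\qquad\text{with equality if }u^2>1/\kappa.
\end{equation}
The function $g$ is concave and non-decreasing with $g(0)=0$. Hence it is subadditive, and $g(\lambda\delta)\le\lambda g(\delta)$ for $\lambda\ge1$.

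Given a guess $\hat\delta$, the rule $\Track(\hat\delta)$ acts on a block of consecutive times as follows. Set
\[
u=u(\hat\delta),\qquad T=1+\lfloor u/(2\hat\delta)\rfloor.
\]
At the first time of the block, and every $T$ steps after it, report $\Solve(u/2)$ and call this point an \emph{anchor}. At all other times, report $\Refine(\by,u)$ with $\by$ the latest anchor. We allow $\hat\delta=0$ only when $\delta=0$, and then take $T=\infty$ and $\delta/\hat\delta=0$.

\begin{lem}\label{lem:track}
Suppose that A.1--A.5 and \eqref{bdd} hold. Let $\mathcal F$ be generated by the sequence $\{p_n\}$ and the samples drawn before the block, and let $\hat\delta$ be a function of those samples. Then the following hold for $\Track(\hat\delta)$:
\begin{enumerate}
\item $\E[\Delta_n(\bx_n)\mid\mathcal F]\le\frac34+\frac14(\delta/\hat\delta)^2$ at every time $n$ in the block.
\item The first $L$ times of the block use at most $80Q/u(\hat\delta)^2+161\,QL\,g(\hat\delta)$ samples.
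\end{enumerate}
\end{lem}
\begin{proof}
At an anchor time, the conditional excess risk is at most $u^2/8$. At any other time, the minimizer has moved by at most $(T-1)\delta\le u\delta/(2\hat\delta)$ since the anchor $\by$ was computed. Thus
\[
\E[\|\by-\bx_n^*\|^2\mid\mathcal F]\le2\left(\frac u2\right)^2+2\left(\frac{u\delta}{2\hat\delta}\right)^2,
\]
and Lemma~\ref{lem:sub} gives the first claim.

There are at most $1+L/T\le1+2L\min\{1,\hat\delta/u\}$ anchors, each costing at most $80Q/u^2$. By \eqref{gid}, they cost at most $80Q/u^2+160QLg(\hat\delta)$ in total. Again by \eqref{gid}, each call to $\Refine$ costs at most $Qg(\hat\delta)$.
\end{proof}

For $L=1,2,4,\dots$, we refer to the times $L\le n<2L$ as \emph{epoch} $L$.

\begin{thm}\label{thm:known}
Suppose that A.1--A.5 and \eqref{bdd} hold with $\rho$ known. Then there is a rule that satisfies \eqref{crit} and
\[
S_N\le161\,QNg(\delta)+905\,Qh_1(N)\qquad\forall N\ge1.
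\]
\end{thm}
\begin{proof}
In each epoch $L<\kappa^2$, run $\Track(\delta+L^{-5/4})$. Treat all remaining times as one block and run $\Track(\delta)$ on it. Every guess is at least $\delta$, so Lemma~\ref{lem:track} gives \eqref{crit}.

In epoch $L<\kappa^2$, we have $u^{-2}\le\sqrt L$ and $g(\hat\delta)\le g(\delta)+L^{-1/2}$. Beyond $161Qg(\delta)$ per step, this epoch therefore costs at most $241Q\sqrt L$. The sum of $\sqrt L$ over such epochs with $L\le N$ is at most $h_1(N)/(1-2^{-1/2})\le3.42\,h_1(N)$. The last block costs at most $80Q\kappa$ beyond $161Qg(\delta)$ per step. It is reached only if $N\ge\kappa^2$, in which case $h_1(N)=\kappa$.
\end{proof}

\section{Estimating $\rho$}
\label{est}

The analysis in \cite{WV} needs an estimate that eventually exceeds $\rho$ almost surely. By Lemma~\ref{lem:track}, we need only
\begin{equation}\label{inv}
\E[(\delta/\hat\delta)^2]\le1.
\end{equation}
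This condition can be met with finitely many samples, using second moments alone.

\subsection{Allowed Changes in the Minimizers}

We let the sequence $\{p_n\}$ be random, provided that it is drawn before any sampling takes place. The expectation in \eqref{crit} then includes this draw. Set $\delta_i\triangleq\|\bx_i^*-\bx_{i-1}^*\|$.
\begin{description}
\item[B.1] Condition \eqref{bdd} holds. Moreover, there are a known integer $W\ge1$ and a known $\Gamma\ge1$ such that, if $\delta>0$,
\[
\E\left[\left(\frac{\delta}{\max_{n<i\le n+W}\delta_i}\right)^2\right]\le\Gamma^2\qquad\forall n\ge1.
\]
\end{description}

\emph{Remarks:} Constant change satisfies B.1 with $W=\Gamma=1$. For bounded change, assumptions B.3 and B.4 of \cite{WV} posit a function $\hat h_W$ of $W$ consecutive steps, with mean at least $\rho$ and Lipschitz constants $b_1,\dots,b_W$. If the steps are deterministic and $\hat h_W(0)=0$, these imply B.1 with $\Gamma=\max\{1,\sum_ib_i\}$. The random example in \cite{WV} has independent steps uniform on $[0,\rho]$. It satisfies B.1 with $W=3$ and $\Gamma^2=\int_0^1t^{-2}\,3t^2\,dt=3$. Theorem~\ref{thm:lower} will show that some condition beyond \eqref{bdd} is necessary.

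\subsection{An Estimate From One Window}

Fix a time $n$ and a resolution $0<s\le1$. At the times $i=n,\dots,n+W$, report $\bx_i=\Solve(a)$ with $a=s/\sqrt{2(W+1)}$. Then set
\begin{equation}\label{dhat}
\hat\delta\triangleq\sqrt2\,\Gamma\left(\max_{n<i\le n+W}\|\bx_i-\bx_{i-1}\|+s\right).
\end{equation}
This takes at most $40(W+1)^2Q/s^2\le160W^2Q/s^2$ samples.

\begin{lem}\label{lem:est}
Under A.1--A.5 and B.1, the estimate \eqref{dhat} satisfies \eqref{inv} and
\[
\E[g(\hat\delta)]\le\sqrt2\,\Gamma\,(g(\delta)+2g(s)).
\]
\end{lem}
\begin{proof}
Let $\nu_i=\|\bx_i-\bx_i^*\|$. With maxima over $n<i\le n+W$, define
\[
\lambda=\max_i\delta_i,\qquad\hat\lambda=\max_i\|\bx_i-\bx_{i-1}\|,\qquad\xi=\max_i(\nu_i+\nu_{i-1}).
\]
The triangle inequality gives $|\hat\lambda-\lambda|\le\xi$. Since $\xi^2\le2\sum_{i=n}^{n+W}\nu_i^2$, Lemma~\ref{lem:sub} gives $\E[\xi^2\mid\{p_i\}]\le s^2$. Next,
\[
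\left(\frac{\lambda}{\hat\lambda+s}\right)^2\le\left(\frac{\hat\lambda+\xi}{\hat\lambda+s}\right)^2\le\max\left\{1,\frac{\xi^2}{s^2}\right\}\le1+\frac{\xi^2}{s^2},
\]
so the left side has conditional mean at most $2$. If $\delta>0$, then
\[
\E\left[\frac{\delta^2}{\hat\delta^2}\right]=\frac1{2\Gamma^2}\,\E\left[\frac{\delta^2}{\lambda^2}\,\E\left[\frac{\lambda^2}{(\hat\lambda+s)^2}\;\Big|\;\{p_i\}\right]\right]\le1
\]
by B.1. If $\delta=0$, then \eqref{inv} is trivial. Finally, $\E\hat\lambda\le\delta+s$, so $\E\hat\delta\le\sqrt2\,\Gamma(\delta+2s)$. Jensen's inequality and the properties of $g$ give the second claim.
\end{proof}

\section{Sample Selection With $\rho$ Unknown}
\label{unknown}

\subsection{A Rule With Optimal Cost}

Estimating at resolution $s$ costs about $Q/s^2$ samples. Overestimating $\delta$ by $s$ for $L$ steps costs about $QLg(s)$. We therefore choose
\[
s_L\triangleq h_2(L)^{-1/2}=\max\{L^{-5/12},\kappa^{-1/2}L^{-1/3}\}\le1.
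\]
For $s\le1$ we have $Ls^2g(s)=\min\{Ls^{12/5},L\kappa^{3/2}s^3\}$. At $s=s_L$, both terms are at least one and one of them equals one. Hence
\begin{equation}\label{balance}
L\,g(s_L)=s_L^{-2}=h_2(L)\qquad\forall L\ge1.
\end{equation}

The rule is as follows. In epoch $L$, spend the first $W+1$ times computing \eqref{dhat} with $s=s_L$, stopping early if the epoch ends. Then run $\Track(\hat\delta)$ for the rest of the epoch. This rule uses neither $\rho$ nor $N$. Each $K_n$ is determined by the end of time $n-1$, as required in \cite{WV}.

\begin{thm}\label{thm:main}
Under A.1--A.5 and B.1, this rule satisfies $\E[f_n(\bx_n)-f_n(\bx_n^*)]\le\epsilon$ for every $n\ge1$, and
\[
S_N\le228\,\Gamma\,QNg(\delta)+(480W^2+1608\,\Gamma)\,Qh_2(N)\qquad\forall N\ge1.
\]
In particular, under constant change, $S_N\le228\,QNg(\delta)+2088\,Qh_2(N)$.
\end{thm}
\begin{proof}
At the times used for estimation, the excess risk is at most $a^2/2\le1$. At all other times, Lemmas~\ref{lem:track} and~\ref{lem:est} give
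\[
\E\Delta_n(\bx_n)\le\tfrac34+\tfrac14\E[(\delta/\hat\delta)^2]\le1.
\]
Now take an epoch $L\le N$, and let $L'\le L$ be the number of its times that are at most $N$. Estimation costs at most $160W^2Qh_2(L)$. Since $\hat\delta\ge s_L$, we have $u(\hat\delta)\ge s_L^{1/5}\ge s_L$. By Lemmas~\ref{lem:track} and~\ref{lem:est} and \eqref{balance}, the expected cost of $\Track$ is at most
\[
80Qh_2(L)+161\sqrt2\,\Gamma QL'\big(g(\delta)+2g(s_L)\big)\le228\,\Gamma QL'g(\delta)+536\,\Gamma Qh_2(L).
\]
The numbers $L'$ sum to $N$. Since $h_2(L/2)\le2^{-2/3}h_2(L)$, the numbers $h_2(L)$ sum to at most $3h_2(N)$.
\end{proof}

\emph{Remarks:} The batches used for estimation grow with time. If this is undesirable, we can replace $s_L$ by $\max\{s_L,s\}$ for a fixed $0<s\le1$. The same proof gives \eqref{crit}, with $K_n\le40(W+1)Q/s^2$ for all $n$ and $\limsup_NS_N/N\le228\,\Gamma Q(g(\delta)+2g(s))$.

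\subsection{General Optimization Algorithms}

Theorem~2 of \cite{WV} is stated for an abstract optimization algorithm. Under constant change, its limit superior can be removed in that setting too, provided that the algorithm is consistent.
\begin{description}
\item[C.1] Started at any $\bx\in\X$ with $K\ge1$ samples from $p_n$, the algorithm has excess risk at most $b(\|\bx-\bx_n^*\|^2,K)$. Here $b(d_0,K)=\alpha(K)d_0+\beta(K)$ is known, and $\alpha(K),\beta(K)\ge0$ tend to zero as $K\to\infty$.
\end{description}
In our units, the sample size of \cite{WV} is
\begin{equation}\label{kstar}
K^*=\min\{K\ge1: b((\sqrt2+\delta)^2,K)\le1\}.
\end{equation}
Define $K^+$ in the same way with a strict inequality. Thus $K^+=K^*$ unless equality holds at $K^*$.

\begin{thm}\label{thm:box}
Under A.1, A.2, C.1 and \eqref{const} with $\rho$ unknown, there is a rule that satisfies \eqref{crit} and $\limsup_NS_N/N\le K^+$.
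\end{thm}
\begin{proof}
Let $\bar b=\sup_Kb(D^2,K)<\infty$. For $j\ge1$, let $\eta_j=1/(j+1)$ and choose $C_j$ with $b(D^2,C_j)\le\eta_j^3/(4+4\bar b)$. Divide time into blocks, with block $j$ of length $L_j=2+jC_{j+1}$. Take $C_j$ samples at each of the first two times of block $j$, and let $\hat\delta$ be the distance between the two outputs plus $2\eta_j$. At the remaining times, start from $\bx_{n-1}$ and use the least $K$ such that
\[
b\big(\min\{D^2,(\sqrt2+\hat\delta)^2\},K\big)\le1-\eta_j.
\]
This $K$ is at most $\bar K\triangleq\min\{K:b(D^2,K)\le1/2\}$.

The first two outputs meet the target. Let $G_j$ be the event that both lie within $\eta_j$ of their minimizers. Strong convexity and Markov's inequality give $\Pp(G_j^c)\le\eta_j/(1+\bar b)$. On $G_j$, we have $\delta\le\hat\delta\le\delta+4\eta_j$. Condition on a history up to the second time of the block that lies in $G_j$. If $\E\|\bx_{n-1}-\bx_{n-1}^*\|^2\le2$, then Minkowski's inequality and C.1 give $\E\Delta_n(\bx_n)\le1-\eta_j$, and so $\E\|\bx_n-\bx_n^*\|^2\le2$. By induction, this holds for the rest of the block. The unconditional excess risk is thus at most $1-\eta_j+\bar b\,\Pp(G_j^c)\le1$.

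For large $j$, we have $b((\sqrt2+\delta+4\eta_j)^2,K^+)\le1-\eta_j$, so $\E K\le K^++\eta_j\bar K$. If $N$ lies in block $J$, then estimation has cost at most $2C_1+2\sum_{j<J}L_j/j=o(N)$ samples.
\end{proof}

\section{Lower Bounds}
\label{lower}

The bounds in this section apply to a wider class of rules than those used above. A rule may be randomized, knows $\ell$, and sees each sample in full. It may decide after each sample whether to draw another, as long as every $K_n$ is almost surely finite.

\subsection{A Family of Problems}

Let $Q\ge120^2$ and $1\le M\le\infty$. Let $\X\subset\mathbb R^2$ be the disc about the origin of radius $R=\sqrt Q/5\ge24$. Throughout this section we replace $\kappa$ by $\min\{M,Q/64\}$, also in the definitions of $u(\cdot)$ and $s_L$. This changes $g,h_1,h_2$ by a factor of at most $512$, so it affects only the universal constants.

For $\bz=(\by,w,t,\bv)$ with $w\ge0$ and $t>0$, define the convex loss
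\[
\ell(\bx,\bz)=\tfrac12\|\bx-\by\|^2+wH_t(\bx-\bv),\qquad
H_t(\bx)=\begin{cases}\|\bx\|^2/(2t),&\|\bx\|\le t\\ \|\bx\|-t/2,&\|\bx\|>t.\end{cases}
\]
We use two kinds of distributions, each with a center $\bth\in\X$. In both, $\by\sim\mathcal N(\bth,R^2\bm I)$ independently of $(w,t,\bv)$.
\begin{enumerate}
\item In the \emph{plain} distribution, $(w,t,\bv)=(0,1,\bm0)$.
\item In the \emph{steep} distribution of scale $u\in[\kappa^{-1/2},1]$, we set
\[
q=\frac{64}{Qu^2}\le1,\qquad\gamma=4u(u^{-2}-1)\le\frac4u.
\]
Then $(w,t,\bv)=(\gamma/q,4u,\bth)$ with probability $q$, and $(w,t,\bv)=(0,1,\bm0)$ otherwise.
\end{enumerate}
For a plain distribution, $\Delta(\bx)=\frac12\|\bx-\bth\|^2$. For a steep one,
\[
\Delta(\bx)=\tfrac12\|\bx-\bth\|^2+\gamma H_{4u}(\bx-\bth).
\]
This function is $1$-strongly convex with minimizer $\bth$, and its gradient is Lipschitz with modulus $1+\gamma/(4u)=u^{-2}\le M$. It also satisfies
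\begin{equation}\label{eight}
\|\bx-\bth\|\ge4u\ \Longrightarrow\ \Delta(\bx)\ge8u^2+2u\gamma=8.
\end{equation}
Since $\|\nabla H_t\|\le1$ and $\E\|\bx-\by\|^2\le6R^2$, both kinds satisfy
\[
\E\|\nabla_{\bx}\ell(\bx,\bz)\|^2\le12R^2+2\E[w^2]\le\tfrac{12}{25}Q+\tfrac12Q\le Q.
\]
Thus every sequence of plain and steep distributions satisfies A.1--A.5 with $B=0$. In this section, a \emph{sequence} always means a deterministic sequence of this form.

The next lemma says that at each time a rule must either sample enough to notice a steep problem, or have sampled enough to locate the minimizer accurately.

\begin{lem}\label{lem:two}
Fix a rule, a sequence $\{p_i\}$, a time $n$ and a scale $u$, and let $k_i=\E K_i$ under $\{p_i\}$. Let $I\subset\{1,\dots,n\}$ contain $n$. Suppose that the following conditions hold:
\begin{enumerate}
\item For $i\in I$, $p_i$ is plain with center $\bth_i$.
\item Points $\bth_i'\in\X$, $i\in I$, are given with $\|\bth_n'-\bth_n\|\ge8u$.
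\item $k_n<Qu^2/256$ and $\sum_{i\in I}k_i\|\bth_i'-\bth_i\|^2<Q/100$.
\end{enumerate}
Let $\{p_i'\}$ be obtained by moving the centers to $\bth_i'$ for $i\in I$. In each of $\{p_i\}$ and $\{p_i'\}$, make the distribution at time $n$ steep of scale $u$, keeping its center. Then the excess risk at time $n$ exceeds $2$ under one of the two resulting sequences.
\end{lem}
\begin{proof}
Let $P$ and $P'$ be the laws of the history up to the end of time $n$ under $\{p_i\}$ and $\{p_i'\}$. Let $\tilde P$ and $\tilde P'$ be the laws under their steep versions. By Lemma~\ref{lem:com} in Appendix~\ref{app:com},
\[
\mathrm{KL}(P\|P')=\frac1{2R^2}\sum_{i\in I}k_i\|\bth_i'-\bth_i\|^2<\frac18,
\]
so $\mathrm{TV}(P,P')<1/4$ by Pinsker's inequality. Let $F=\{\|\bx_n-\bth_n\|\ge4u\}$. A steep distribution dominates $1-q$ times the plain one with the same center. Lemma~\ref{lem:com} therefore gives
\begin{align*}
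\tilde P(F)+\tilde P'(F^c)&\ge\E_P[\bm1_F(1-q)^{K_n}]+\E_{P'}[\bm1_{F^c}(1-q)^{K_n}]\\
&\ge\E_P[(1-q)^{K_n}]-\mathrm{TV}(P,P')\\
&\ge1-qk_n-\mathrm{TV}(P,P')>\tfrac12.
\end{align*}
One of the two probabilities on the left exceeds $1/4$. On $F^c$ we have $\|\bx_n-\bth_n'\|\ge4u$, so \eqref{eight} completes the proof.
\end{proof}

\emph{Remarks:} This lemma gives the claim about $K^*$ in the introduction. Let $M\ge16$, and let $b$ be any excess risk bound, non-decreasing in $d_0$, that is valid on this family. Take $n=1$, $u=1/4$, $\bth_1=\bm0$ and $\bth_1'=2\be_1$, where $\be_1,\be_2$ is the standard basis. By \eqref{kstar}, the algorithm started at $\be_1$ with $K^*$ samples has excess risk at most $1$ on both steep problems. Condition 3 must then fail, so $K^*\ge Q/4096$ for every $\delta$.

\subsection{Paths With Constant Change}

For $0\le\delta\le R$, the \emph{base sequence} consists of the plain distributions with centers
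\[
\bth_i=(-1)^i\frac\delta2\,\be_2.
\]
It has constant change $\delta$. We compare it with paths that make one excursion.

\begin{lem}\label{lem:path}
Let $0\le\delta\le\delta'\le R$, $0<u\le1$ and $T=\lceil8u/\delta'\rceil$, with $T=\infty$ if $\delta'=0$. For each $n$, there is a path $\{\bth_i'\}$ in $\X$ whose steps all have length $\delta'$, such that $\|\bth_n'-\bth_n\|\ge8u$ and
\[
\|\bth_i'-\bth_i\|^2\le\tfrac12(\delta'-\delta)^2+256u^2\,\bm1\{|i-n|<T\}\qquad\forall i.
\]
\end{lem}
\begin{proof}
If $\delta'=0$, take $\bth_i'=8u\be_1$ for all $i$. Otherwise, we define the path for all integers $i$ and then restrict it to $i\ge1$. Let $\bph_i=(-1)^i(\delta'/2)\be_2$ and $a=8u/T\le\delta'$. Set $\bth_i'=\bph_i$ for $i\le n-T$, then
\[
\bth_i'=\bth_{i-1}'+a\be_1+(-1)^i\sqrt{\delta'^2-a^2}\,\be_2\qquad\text{for }n-T<i\le n,
\]
and finally $\bth_{n+j}'=\bth_{n-j}'$ for $j\ge1$. All steps have length $\delta'$, and the first coordinate of $\bth_n'$ is $8u$.

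For $n-T<i\le n$, the first coordinate of $\bth_i'-\bph_i$ lies in $[0,8u]$. The second is an alternating sum of terms of equal size $\delta'-\sqrt{\delta'^2-a^2}\le a\le8u$. Since $\bph_{n+j}=\bph_{n-j}$, it follows that
\[
\|\bth_i'-\bph_i\|^2\le128u^2\,\bm1\{|i-n|<T\}\qquad\forall i.
\]
Hence $\|\bth_i'\|\le R/2+12\le R$. The stated bound follows because $\|\bph_i-\bth_i\|=(\delta'-\delta)/2$.
\end{proof}

\begin{lem}\label{lem:count}
Let $0\le\delta\le\delta'\le R$. Suppose that a rule satisfies \eqref{crit} on all sequences with constant change $\delta$ or $\delta'$. Then for a universal $c_0>0$, all $N\ge1$ and all $u\in[\kappa^{-1/2},1]$, its cost on the base sequence with change $\delta$ satisfies
\[
S_N\ge c_0Q\min\left\{\frac1{(\delta'-\delta)^2},\ Nu^2,\ \frac{\max\{1,N\min\{1,\delta'/u\}\}}{u^2}\right\},
\]
where $1/0=\infty$.
\end{lem}
\begin{proof}
We may assume that $S_N$ is finite and that $S_N(\delta'-\delta)^2<Q/100$. For each $n\le N$, apply Lemma~\ref{lem:two} with $I=\{1,\dots,n\}$ and the path from Lemma~\ref{lem:path}. After time $n$, continue the second sequence along this path, which does not affect the risk at time $n$. The two steep sequences then have constant change $\delta$ and $\delta'$, so condition 3 must fail. By Lemma~\ref{lem:path}, this implies that
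\begin{equation}\label{dich}
k_n\ge\frac{Qu^2}{256}\qquad\text{or}\qquad\sum_{\max\{0,n-T\}<i\le n}k_i\ge\frac{Q}{51200\,u^2}.
\end{equation}
One of these alternatives holds for at least $N/2$ values of $n$. If it is the first, then $S_N\ge NQu^2/512$. If it is the second, then each $k_i$ appears in at most $\min\{T,N\}$ of the sums, so
\[
S_N\ge\frac{Q\max\{1,N/T\}}{102400\,u^2}.
\]
Finally, $T\le1+8u/\delta'$ gives $1/T\ge\frac19\min\{1,\delta'/u\}$.
\end{proof}

\subsection{Meeting the Target at Every Time}

\begin{thm}\label{thm:lower}
There is a universal $c>0$ with the following property. Let $Q\ge120^2$, $1\le M\le\infty$, $0\le\delta\le\sqrt Q/5$ and $N\ge1$, and run a rule on the base sequence with change $\delta$.
\begin{enumerate}
\item If the rule satisfies \eqref{crit} on all sequences with constant change $\delta$, then $S_N\ge cQ(Ng(\delta)+h_1(N))$.
\item If it satisfies \eqref{crit} on all sequences with constant change of any size, then $S_N\ge cQ(Ng(\delta)+h_2(N))$.
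\item If it satisfies \eqref{crit} on all sequences with change bounded by $\delta+8$, then $\E K_n\ge Q/6400$ for every $n$.
\end{enumerate}
\end{thm}
\begin{proof}
For the first claim, use Lemma~\ref{lem:count} twice with $\delta'=\delta$. The choice $u=u(\delta)$ and \eqref{gid} give $S_N\ge c_0QNg(\delta)$. The choice $u^{-2}=h_1(N)$ has $Nu^2\ge u^{-2}$ and gives $S_N\ge c_0Qh_1(N)$.

For the second claim, it remains to show that $S_N\ge c_0Qh_2(N)$. If $\delta\ge s_N$, this follows from $Ng(\delta)\ge Ng(s_N)=h_2(N)$. If $\delta<s_N$, use Lemma~\ref{lem:count} with $\delta'=s_N$ and $u=u(s_N)$. By \eqref{gid} and \eqref{balance}, all three terms in the minimum are at least $h_2(N)$.

For the third claim, use Lemma~\ref{lem:two} with $u=1$, $I=\{n\}$ and $\bth_n'=\bth_n+8\be_1$. Condition 3 must fail, so $k_n\ge Q/256$ or $64k_n\ge Q/100$.
\end{proof}

These costs are paid on the base sequence, which is only Gaussian mean estimation. They arise because the rule must guard against problems that it never actually meets.

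\subsection{Meeting the Target in the Limit}

The cost per step in Theorem~\ref{thm:main} cannot be lowered by returning to the weaker criterion of \cite{WV}, even with $\rho$ known.

\begin{thm}\label{thm:asym}
Let $Q\ge120^2$ and $0<\delta\le\sqrt Q/5$. Suppose that a rule satisfies \eqref{limsup} on all sequences with constant change $\delta$. Then on one such sequence, $\liminf_NS_N/N\ge cQg(\delta)$ for a universal $c>0$.
\end{thm}
\begin{proof}
Let $u=u(\delta)$ and $T=\lceil8u/\delta\rceil$. Let $\mathcal S$ be the set of sequences with constant change $\delta$ that eventually agree with the base sequence. It suffices to find a member of $\mathcal S$ on which \eqref{dich} holds for all large $n$, since the count in Lemma~\ref{lem:count} and \eqref{gid} then give the claim.

Suppose that there is none. Start from the base sequence and $n_0=0$. At stage $j$, we have a member of $\mathcal S$ that agrees with the base sequence from time $n_{j-1}+T$ on. Choose $n_j>n_{j-1}+2T$ at which \eqref{dich} fails for it. Apply Lemma~\ref{lem:two} with $I=\{n_j-T+1,\dots,n_j\}$ and the path from Lemma~\ref{lem:path} with $\delta'=\delta$, continuing the second sequence along this path. We obtain a member of $\mathcal S$ with excess risk above $2$ at time $n_j$. It differs from the previous one only at times $i$ with $|i-n_j|<T$.

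Later stages do not alter $p_1,\dots,p_{n_j}$, and these determine the risk at time $n_j$. The limiting sequence thus has constant change $\delta$ and excess risk above $2$ at every $n_j$. This contradicts \eqref{limsup}.
\end{proof}

\section{Conclusion}

We gave a rule that keeps the excess risk below $\epsilon$ at every time without knowing how fast the minimizers move. Under constant change, its cost of order $Q(Ng(\delta)+h_2(N))$ is minimax optimal. We have not tried to optimize the numerical constants or the dependence on $W$ and $\Gamma$. We have also taken $m,M,A,B$ as known, and the cost of adapting to them under \eqref{crit} is left open.

\appendix

\section{Bounds for SGD}
\label{app:sgd}

The arguments here are standard \cite{NJLS,HK}, and are given to fix the constants under A.3. We omit the time index and keep the units $m=\epsilon=1$. Starting from $\bx(0)\in\X$, SGD with step size $\mu$ computes
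\[
\bx(k+1)=\Pi_{\X}\left[\bx(k)-\mu\nabla_{\bx}\ell(\bx(k),\bz(k+1))\right].
\]

\begin{lem}\label{lem:sgd}
Let $\mu>0$ with $\mu B\le1$, and let $K\ge0$. The average $\bar\bx$ of $\bx(0),\dots,\bx(K)$ uses $K$ samples and satisfies
\[
\E\Delta(\bar\bx)\le\frac{\E\|\bx(0)-\bx^*\|^2}{2\mu(K+1)}+\frac{\mu Q}2.
\]
\end{lem}
\begin{proof}
Let $d_k=\E\|\bx(k)-\bx^*\|^2$, where $\bx(K+1)$ is defined only for the analysis. Strong convexity gives $\langle\nabla f(\bx),\bx-\bx^*\rangle\ge\Delta(\bx)+\frac12\|\bx-\bx^*\|^2$. Since projection is nonexpansive, A.3 yields
\[
d_{k+1}\le(1-\mu+\mu^2B)d_k-2\mu\E\Delta(\bx(k))+\mu^2Q\le d_k-2\mu\E\Delta(\bx(k))+\mu^2Q.
\]
Sum over $k=0,\dots,K$ and use the convexity of $\Delta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sub}]
For $\Solve(a)$, let $J\ge1$ be the least integer with $2^Ja^2\ge D^2$, and set $v_j=2^{J-j}a^2/2$. Start from any point of $\X$. In stage $j=1,\dots,J$, run averaged SGD from the previous output with step size $\mu_j=\min\{1/B,v_j/Q\}$ and $\lfloor4/\mu_j\rfloor$ samples. The initial squared distance is at most $2v_0$. If the mean squared distance before stage $j$ is at most $2v_{j-1}=4v_j$, then Lemma~\ref{lem:sgd} bounds the excess risk after it by $v_j/2+v_j/2$. The mean squared distance is then at most $2v_j$. By induction, the final excess risk is at most $v_J=a^2/2$.

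The stages with $v_j\le Q/B$ use at most $\sum_j4Q/v_j\le16Q/a^2$ samples. Since $Q\ge B$ by A.5, any other stage has $j<J$, and hence $Q/B<v_j<D^2/2$. There are at most $\log_2(2+BD^2/Q)$ such stages, each using at most $4B$ samples. By A.5, they use at most $4Q$ samples in total.

For $\Refine(\bx,u)$, take $\mu=1/Q$. If $u^2>1/\kappa$, run averaged SGD from $\bx$ with $K=\lfloor Qu^2\rfloor$, and Lemma~\ref{lem:sgd} gives the claim. If $u^2\le1/\kappa$, return $\bx$. Then A.4 and Lemma~\ref{lem:sgd} with $K=0$ give
\[
\Delta(\bx)\le\frac12+\frac{\min\{M,Q\}}2\|\bx-\bx^*\|^2\le\frac12+\frac{\|\bx-\bx^*\|^2}{2u^2}.\qedhere
\]
\end{proof}

\section{Useful Change of Measure Facts}
\label{app:com}

The \emph{history} up to time $n$ consists of the internal randomness of the rule and the samples $\bz_i(k)$ for $i\le n$ and $k\le K_i$. We write $\mathrm{TV}(P,P')=\sup_F|P(F)-P'(F)|$. This also bounds $|\E_P\phi-\E_{P'}\phi|$ for any $\phi$ with values in $[0,1]$. Pinsker's inequality \cite{Tsy} states that $\mathrm{TV}(P,P')\le\sqrt{\mathrm{KL}(P\|P')/2}$.

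\begin{lem}\label{lem:com}
Let $P$ and $P'$ be the laws of the history up to time $n$ for one rule under $\{p_i\}$ and $\{p_i'\}$.
\begin{enumerate}
\item If $p_i'=p_i$ for $i<n$ and $p_n'\ge(1-q)p_n$ as measures, then $P'(F)\ge\E_P[\bm1_F(1-q)^{K_n}]$ for every event $F$.
\item $\mathrm{KL}(P\|P')=\sum_{i\le n:\,p_i\ne p_i'}\E_P[K_i]\,\mathrm{KL}(p_i\|p_i')$ whenever all factors on the right are finite.
\end{enumerate}
\end{lem}
\begin{proof}
Identify $p_i$ and $p_i'$ with their densities relative to $p_i+p_i'$. Whether to draw another sample is the same function of the past under both laws, and the history is almost surely finite. Hence $P$ and $P'$ have densities
\[
\prod_{i\le n}\prod_{k\le K_i}p_i(\bz_i(k))\qquad\text{and}\qquad\prod_{i\le n}\prod_{k\le K_i}p_i'(\bz_i(k))
\]
relative to a common measure on the histories that the rule can produce. Comparing the factors with $i=n$ gives the first claim. For the second, take the expected logarithm of the ratio. The event $\{K_i\ge k\}$ is determined before $\bz_i(k)$ is drawn, so Wald's identity applies to the sum over $k$ for each $i$.
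\end{proof}

\end{document}
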